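\documentclass[a4paper,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\setlist[enumerate,1]{label=\textup{(\alph*)}}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\Tocc}{T_{\mathrm{occ}}}
\newcommand{\Tctrl}{T_{\mathrm{ctrl}}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\renewcommand{\Re}{\operatorname{Re}}
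\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title[Null-controllability for one-dimensional diffusions]{Hitting times, occupation times and null-controllability in the supremum norm for one-dimensional diffusions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We relate null-controllability in the supremum norm for one-dimensional diffusions without killing to the behaviour of their paths. Suppose that one endpoint is regular and controlled, and that the other one is reflecting or inaccessible. If, from every starting point, the controlled endpoint is reached within time $\theta$ with probability at least $\rho>0$, then null-controllability holds in every time $T>2\theta$. The cost depends only on $\rho$ and $T/\theta$, not on the coefficients, and the factor $2$ is optimal.

We then characterise the Borel control sets of non-explosive diffusions $\partial_x^2+b\partial_x$ on $C_b(\R)$, under a regularity condition satisfied by all uniformly continuous and all polynomial drifts: the expected time spent in the set before some fixed time has to be bounded away from zero. This determines the minimal control time up to a factor $4$ and covers the Ornstein--Uhlenbeck semigroup. For bounded sets of positive measure and arbitrary locally bounded non-explosive drifts we characterise both null-controllability and final state observability in $C_b(\R)$.
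\end{abstract}
\maketitle

\section{Introduction}

Let $b\colon\R\to\R$ be measurable and locally bounded, and assume that the diffusion $(X_t)_{t\geq0}$ generated by $\partial_x^2+b\partial_x$ does not explode. Its transition semigroup $S_tf(x)\coloneqq\E_xf(X_t)$ is a bi-continuous semigroup on $C_b(\R)$ in the sense of \cite{Ku}. The drifts $b=0$ and $b(x)=-x$ give the Gau{\ss}--Weierstra{\ss} and the Ornstein--Uhlenbeck semigroup. We call $(S_t)_{t\geq0}$ \emph{null-controllable} from a Borel set $\Omega\subseteq\R$ in time $T>0$ if there is $C\geq0$ such that for every $y_0\in C_b(\R)$ some Borel function $h$ on $[0,T]\times\R$ satisfies
\begin{equation}\label{eq:NC}\tag{NC}
S_Ty_0+\int_0^TS_{T-t}\bigl(\1_\Omega h(t)\bigr)\dd t=0,\qquad\norm h_\infty\leq C\norm{y_0}_\infty .
\end{equation}
Choosing $y_0=1$ shows that the \emph{occupation condition}
\begin{equation}\label{eq:OCC}\tag{OCC}
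\inf_{x\in\R}\E_x\int_0^\theta\1_\Omega(X_t)\dd t>0
\end{equation}
with $\theta=T$ is necessary. We write $\Tctrl(\Omega)$ for the infimum of the null-control times and $\Tocc(\Omega)$ for the infimum of all $\theta$ satisfying \eqref{eq:OCC}, where $\inf\emptyset=\infty$.

Kruse and Seifert \cite{KS} set up a duality theory for the control of bi-continuous semigroups, and proved that the two semigroups above are final state observable on $C_b(\R^d)$ from thick sets; see also \cite{AB,BGST}. For the heat equation thickness is necessary and sufficient for null-controllability \cite{EV,WWZZ}. An unbounded drift, however, can carry the process across arbitrarily large gaps in bounded time, and one would like to know what replaces thickness. For Ornstein--Uhlenbeck equations in $L_2$ an integral thickness condition, comparable to \eqref{eq:OCC}, is necessary \cite{BEP} and characterises a weaker, approximate form of null-controllability \cite{AM}. For the heat equation with moving control sets it is not sufficient, even on the line \cite{WZ}.

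We prove that for fixed sets in one dimension the occupation condition is sufficient, at the price of a longer time. If the drift satisfies the regularity condition \eqref{eq:REG} below, for instance if it is bounded, uniformly continuous or a polynomial, then
\[
\Tocc(\Omega)\leq\Tctrl(\Omega)\leq4\,\Tocc(\Omega)
\]
for every Borel set $\Omega$ (Theorem \ref{thm:main}). This characterises null-controllability in some time as well as in every time. The regularity condition cannot be omitted, and we do not determine the best factor in place of $4$. For bounded $\Omega$ of positive measure no regularity condition is needed. Then null-controllability holds if and only if $\pm\infty$ are entrance boundaries (Theorem \ref{thm:bounded}), and we also find the exact minimal time for the final state observability estimate in $C_b(\R)$ considered in \cite{KS} (Theorem \ref{thm:sup}).

These results rest on a boundary control theorem in which the coefficients are arbitrary and do not enter the cost (Theorem \ref{thm:hitting}). Consider a regular diffusion without killing, controlled at a regular endpoint, whose other endpoint is reflecting or inaccessible. A uniform lower bound for the probability of reaching the control within time $\theta$ bounds the control cost in every time $T>2\theta$. Conversely, the cost in time $T$ gives such a lower bound with $\theta=T$. The factor $2$ is optimal (Proposition \ref{prop:sharp}).

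Control of one-dimensional parabolic equations in $L_2$ goes back to \cite{FR}. It has been extended to bounded measurable coefficients \cite{AlE,ApE} and to classes of singular and degenerate ones \cite{CMV08,MRR,BLR}, with costs depending on quantitative bounds for the coefficients. Uniformity of the cost has been studied above all for vanishing viscosity \cite{CG,LL}. For constant velocity and a control at the inflow end, Koike and Laheurte \cite{KL} recently showed that the critical time in $L_2$ is twice the transport time. In the supremum norm, Proposition \ref{prop:sharp} establishes the same law for every family of diffusions of the above type whose crossing time becomes deterministic. Like \cite{KL}, we use the model space structure of exponential sums and pass through an infinite-time estimate; see \cite{Sch,BE} for the classical theory of such sums. The dependence on the coefficients is removed by comparing the Fredholm determinants of an interval and of its subintervals on the rays $\arg z=\pm\pi/3$.

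Section \ref{sec:diffusions} collects facts on diffusions. Section \ref{sec:obs} contains the basic observability estimate, from which we obtain boundary controls in Section \ref{sec:boundary}. We treat semigroups on $C_b(\R)$ in Section \ref{sec:line} and give three examples in Section \ref{sec:examples}.

\section{One-Dimensional Diffusions}\label{sec:diffusions}

In its natural scale a regular diffusion without killing has the generator $\frac{\mathrm d}{\mathrm dm}\frac{\mathrm d}{\mathrm dx}$, where $m$ is the speed measure. This change of variables preserves supremum norms. We consider the following two situations.
\begin{itemize}
\item \emph{Two controlled endpoints:} $0<\ell<\infty$, $J=(0,\ell)$ and $\partial J\coloneqq\{0,\ell\}$.
\item \emph{One controlled endpoint:} $\ell=\infty$, $\partial J\coloneqq\{0\}$, and either $J=(0,\infty)$ or $J=(0,\ell_0]$ with reflection at $\ell_0$.
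\end{itemize}
In both cases $m$ is a Borel measure on $J$ which has full support and is finite on bounded sets. We extend it by zero to $(0,\ell)$ and read $x/\infty$ as $0$. Let $\tau$ be the hitting time of $\partial J$, and put
\[
G(x,y)\coloneqq(x\wedge y)\Bigl(1-\frac{x\vee y}{\ell}\Bigr),\qquad\Theta\coloneqq\int_JG(x,x)\dd m(x).
\]
Then $\E_x\tau=\int_JG(x,y)\dd m(y)$. If $\ell<\infty$, then $\Theta<\infty$. If $\ell=\infty$, then $\Theta=\sup_x\E_x\tau$, and the Markov property gives
\begin{equation}\label{eq:mean}
\inf_{x\in J}\PP_x(\tau\leq\theta)\geq\rho>0\quad\Longrightarrow\quad\Theta\leq\theta/\rho .
\end{equation}
For $J=(0,\infty)$, finiteness of $\Theta$ is Feller's condition for $\infty$ to be an entrance boundary.

Let $\Theta<\infty$. Then $G$ defines a positive injective operator on $L_2(m)$ with trace $\Theta$. Its inverse is minus the generator with Dirichlet conditions on $\partial J$, and has simple eigenvalues $0<\lambda_1<\lambda_2<\dots$ with $\sum_n\lambda_n^{-1}=\Theta$. Let $\lambda_n(x)$ be the corresponding eigenvalues of the interval $(x,\ell)$, with a Dirichlet condition at $x$. The min-max principle yields $\lambda_n(x)\geq\lambda_n$. We set
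\[
P_x(z)\coloneqq\prod_n\Bigl(1+\frac z{\lambda_n(x)}\Bigr),\qquad P\coloneqq P_0,
\]
an empty product being $1$. These are entire functions of exponential type zero. For $z\in\C$ let $\psi$ and $\varphi$ be the solutions, obtained by iteration, of
\begin{align*}
\psi(x,z)&=x+z\int_{(0,x)}(x-y)\psi(y,z)\dd m(y),\\
\varphi(x,z)&=1-\frac x\ell+z\int_{(x,\ell)}(y-x)\varphi(y,z)\dd m(y).
\end{align*}
The eigenfunctions $\psi_n\coloneqq\psi(\cdot,-\lambda_n)$ satisfy $\psi_n'(0)=1$ and form an orthogonal basis of $L_2(m)$. We write $\partial_\nu$ for the inward derivative on $\partial J$.

\begin{lemma}\label{lem:facts}
Let $\Theta<\infty$ and $x\in J$.
\begin{enumerate}
\item We have $\varphi(x,z)=(1-x/\ell)P_x(z)$, and $\psi(x,\cdot)$ is entire of exponential type zero.
\item If $P(z)\neq0$, then
\[
\frac{\psi(x,z)\varphi(x,z)}{P(z)}=\sum_n\frac{\psi_n(x)^2}{\norm{\psi_n}_{L_2(m)}^2(\lambda_n+z)} .
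\]
\item For $z\geq0$ we have $\E_x[\e^{-z\tau};X_\tau=0]=\varphi(x,z)/P(z)$. If $\ell<\infty$, then also $\E_x[\e^{-z\tau};X_\tau=\ell]=\psi(x,z)/(\ell P(z))$.
\item For $p\in\partial J$ we have
\[
\int_J\psi_n(y)\,\PP_y(\tau\in\mathrm dt,\ X_\tau=p)\dd m(y)=\partial_\nu\psi_n(p)\e^{-\lambda_nt}\dd t .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
These facts are classical; see \cite{KK} and \cite[Chapter 4]{IM}. For $y_1<\dots<y_n$ one has
\[
\det\bigl(G(y_i,y_j)\bigr)_{i,j}=y_1(y_2-y_1)\cdots(y_n-y_{n-1})(1-y_n/\ell).
\]
Hence the iteration series of $\varphi(0,z)$ is the Fredholm series of $\det(1+zG)=P(z)$. The same computation on $(x,\ell)$ and on $(0,x)$ gives (a). The Wronskian $\psi'\varphi-\psi\varphi'$ equals $P(z)$, so (b) is Mercer's expansion of the resolvent kernel on the diagonal. Moreover, $\psi(\ell,z)=\ell P(z)$ if $\ell<\infty$, so (c) is the usual formula for hitting times. Green's formula gives $\int_J\psi_n\varphi(\cdot,z)\dd m=P(z)/(z+\lambda_n)$, which by (c) is the Laplace transform of (d) for $p=0$. The case $p=\ell$ is symmetric.
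\end{proof}

\section{Final State Observability Estimates from the Boundary}\label{sec:obs}

By an \emph{elementary solution} we mean a finite sum $u(t,x)=\sum_{n\leq N}c_n\psi_n(x)\e^{-\lambda_nt}$. The measure $m$ enters the following estimate only through the growth of $P$ on the positive half-line.

\begin{theorem}\label{thm:core}
Let $M\geq1$, $\theta>0$ and $T>2\theta$. There is $C\geq0$, depending only on $M$ and $T/\theta$, with the following property. If $\Theta<\infty$ and
\begin{equation}\label{eq:DET}\tag{DET}
P(z)\leq M\e^{\theta z}\qquad(z\geq0),
\end{equation}
then every elementary solution satisfies
\[
\abs{u(T,x)}\leq\frac{Cx}{\theta}\int_0^T\abs{\partial_\nu u(t,0)}\dd t\qquad(x\in J).
\]
\end{theorem}

Let $\Gamma$ be the path which comes in along the ray $\arg z=-\pi/3$ and goes out along the ray $\arg z=\pi/3$.

\begin{lemma}\label{lem:ray}
Let $\Theta<\infty$, $x\in J\cup\{0\}$ and $\varepsilon>0$. Then
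\[
\Bigl\lvert\frac{P(z)}{P_x(-z)}\Bigr\rvert\leq P(\varepsilon\abs z)^{1+1/\varepsilon}\qquad(z\in\Gamma).
\]
\end{lemma}

\begin{proof}
Put $t\coloneqq\abs z/\lambda_n$ and $t'\coloneqq\abs z/\lambda_n(x)\leq t$. Then $\abs{1+z/\lambda_n}^2=1+t+t^2$ and $\abs{1-z/\lambda_n(x)}^2=1-t'+t'^2$. The last expression decreases up to $t'=1/2$ and increases afterwards. Thus the quotient of the $n$-th factors has modulus at most $\e^{\gamma(t)}$, where
\[
\gamma(t)\coloneqq\frac12\log\frac{1+t+t^2}{1-t_0+t_0^2},\qquad t_0\coloneqq t\wedge\tfrac12 .
\]
We have $\gamma(0)=0$ and
\[
\gamma'(t)=\frac{1-t^2}{1+t^2+t^4}\quad(t<\tfrac12),\qquad\gamma'(t)=\frac{t+1/2}{1+t+t^2}\quad(t>\tfrac12).
\]
In both cases $\gamma'(t)\leq1\wedge t^{-1}\leq(1+\varepsilon)/(1+\varepsilon t)$. Therefore $\gamma(t)\leq(1+1/\varepsilon)\log(1+\varepsilon t)$, and it remains to sum over $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:core}]
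Dividing $m$ by $\theta$ and rescaling time, we may assume $\theta=1$. Fix $\varepsilon>0$ such that $\kappa\coloneqq1+\varepsilon<T/2$, and put $M_1\coloneqq M^{1+1/\varepsilon}$. Lemma \ref{lem:ray} and \eqref{eq:DET} give
\begin{equation}\label{eq:ray}
\abs{P(z)/P_x(-z)}\leq M_1\e^{\kappa\abs z}\qquad(z\in\Gamma,\ x\in J\cup\{0\}).
\end{equation}
Let $f(t)\coloneqq\partial_\nu u(t,0)=\sum_{n\leq N}c_n\e^{-\lambda_nt}$, let $F(z)=\sum_{n\leq N}c_n/(z+\lambda_n)$ be its Laplace transform, and write $\norm f\coloneqq\norm f_{L_1(0,\infty)}$. The rational function
\[
F(-z)\prod_{n\leq N}\frac{\lambda_n-z}{\lambda_n+z}
\]
has no poles in the closed right half-plane and vanishes at infinity. On the imaginary axis its modulus is at most $\norm f$. By the maximum principle, and since $\abs{\lambda_n+z}\geq\abs{\lambda_n-z}$ for $\Re z\geq0$,
\begin{equation}\label{eq:blaschke}
\abs{F(-z)}\leq\norm f\,\abs{P(z)/P(-z)}\qquad(\Re z\geq0,\ P(-z)\neq0).
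\end{equation}

\emph{Step 1: Observation on $(0,\infty)$.} As $\psi(x,\cdot)$ has exponential type zero, the residue theorem yields
\[
u(T,x)=\frac1{2\pi\ii}\int_\Gamma F(-z)\psi(x,-z)\e^{-zT}\dd z .
\]
For $z\in\Gamma$ we have $\abs{\lambda_n-z}\geq\frac{\sqrt3}2\lambda_n$. Comparing Lemma \ref{lem:facts} (b) at $-z$ and at $0$, and then using part (a), we get
\[
\Bigl\lvert\frac{\psi(x,-z)}{P(-z)}\Bigr\rvert\leq\frac2{\sqrt3}\,\frac{x(1-x/\ell)}{\abs{\varphi(x,-z)}}=\frac2{\sqrt3}\,\frac x{\abs{P_x(-z)}} .
\]
Since $\Re z=\abs z/2$ on $\Gamma$, it follows from \eqref{eq:ray} and \eqref{eq:blaschke} that
\begin{equation}\label{eq:infinite}
\abs{u(T,x)}\leq\frac{2M_1x\norm f}{\sqrt3\,\pi}\int_0^\infty\e^{-(T/2-\kappa)\varrho}\dd\varrho\leq\frac{M_1x}{T-2\kappa}\norm f .
\end{equation}

\emph{Step 2: Two bounds for $f$.} Let $d(t)\coloneqq\Re t-\sqrt3\abs{\Im t}-2\kappa$ and $\Sigma\coloneqq\{t\in\C\mid d(t)>0\}$. For $t\in\Sigma$ we have $f(t)=\frac1{2\pi\ii}\int_\Gamma F(-z)\e^{-zt}\dd z$. Hence \eqref{eq:blaschke} and \eqref{eq:ray} with $x=0$ give
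\begin{equation}\label{eq:normal}
\abs{f(t)}\leq M_1\norm f/d(t)\qquad(t\in\Sigma).
\end{equation}
Furthermore, $\Theta\leq P(1)\leq\e M$. For $\abs z\leq\varrho_0\coloneqq1/(2\e M)$ we thus have $\abs{P(z)}\leq\e^{1/2}$ and $\abs{P(-z)}\geq1-\Theta\abs z\geq1/2$. We may therefore replace the part of $\Gamma$ in this disc by the arc $\abs z=\varrho_0$, $\abs{\arg z}\leq\pi/3$. On the new path $\Re z\geq\varrho_0/2$, whence
\begin{equation}\label{eq:decay}
\abs{f(t)}\leq C_1\norm f\e^{-\varrho_0t/2}\qquad(t\geq T),
\end{equation}
where $C_1$ depends only on $M$ and $T$.

\emph{Step 3: Observation on $(0,T)$.} We claim that $\norm f\leq C_2\norm f_{L_1(0,T)}$ with $C_2$ depending only on $M$ and $T$. Otherwise there are functions $f_j$ as above, belonging to possibly different diffusions satisfying \eqref{eq:DET}, such that $\norm{f_j}=1$ and $\norm{f_j}_{L_1(0,T)}\to0$. By \eqref{eq:normal} and Montel's theorem a subsequence converges locally uniformly on $\Sigma$. The limit vanishes on $(2\kappa,T)$, hence on $\Sigma$. By \eqref{eq:decay} and dominated convergence, $\norm{f_j}_{L_1(T,\infty)}\to0$ along this subsequence, contradicting $\norm{f_j}=1$. The claim and \eqref{eq:infinite} prove the theorem.
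\end{proof}

\section{Boundary Null-Controllability and Hitting Times}\label{sec:boundary}

Let $y_0\colon J\to\R$ and $v\colon[0,T]\times\partial J\to\R$ be bounded Borel functions. The solution of $\partial_ty=\frac{\mathrm d}{\mathrm dm}\frac{\mathrm d}{\mathrm dx}y$ with initial value $y_0$ and boundary values $v$ is
\begin{equation}\label{eq:solution}
y(t,x)=\E_x[y_0(X_t);\tau>t]+\E_x[v(t-\tau,X_\tau);\tau\leq t].
\end{equation}
For $t>0$ it is continuous in $x\in J$, and $\norm y_\infty\leq\norm{y_0}_\infty\vee\norm v_\infty$.

\begin{definition}
We call $J$ \emph{null-controllable in time $T$ with cost $C$} if for every $y_0$ there is $v$ such that $\norm v_\infty\leq C\norm{y_0}_\infty$ and $y(T,\cdot)=0$.
\end{definition}

Let $\Theta<\infty$. By Lemma \ref{lem:facts} (d), every elementary solution $u$ satisfies
\[
\int_Jy(T)u(0)\dd m=\int_Jy_0u(T)\dd m+\sum_{p\in\partial J}\int_0^Tv(T-t,p)\,\partial_\nu u(t,p)\dd t .
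\]
By the Hahn--Banach theorem and the completeness of $(\psi_n)$, null-controllability in time $T$ with cost $C$ is therefore equivalent to
\begin{equation}\label{eq:dual}
\norm{u(T)}_{L_1(m)}\leq C\sum_{p\in\partial J}\int_0^T\abs{\partial_\nu u(t,p)}\d t\qquad(u\text{ elementary}).
\end{equation}

\begin{proposition}\label{prop:control}
If $\Theta<\infty$ and \eqref{eq:DET} holds, then $J$ is null-controllable in every time $T>2\theta$ with a cost depending only on $M$ and $T/\theta$.
\end{proposition}

\begin{proof}
We have $\Theta/\theta\leq P(1/\theta)\leq\e M$. If $\ell=\infty$, then $\int_Jx\dd m=\Theta$, so integrating the estimate of Theorem \ref{thm:core} gives \eqref{eq:dual}. If $\ell<\infty$, we use that estimate for $x\leq\ell/2$ and its reflection under $x\mapsto\ell-x$ for $x>\ell/2$. The reflection does not change $P$, and $\int_Jx\wedge(\ell-x)\dd m\leq2\Theta$.
\end{proof}

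\begin{theorem}\label{thm:hitting}
Let $J$ and $m$ be as in Section \ref{sec:diffusions}.
\begin{enumerate}
\item Let $\theta,\rho>0$ and $\PP_x(\tau\leq\theta)\geq\rho$ for all $x\in J$. Let $T>2\theta$ in the case of one controlled endpoint and $T>4\theta$ in the case of two. Then $J$ is null-controllable in time $T$ with a cost depending only on $\rho$ and $T/\theta$.
\item If $J$ is null-controllable in time $T$ with cost $C$, then $\PP_x(\tau\leq T)\geq1/(1+C)$ for all $x\in J$.
\item In the case of one controlled endpoint, $J$ is null-controllable in every time if $\int_Jx\dd m<\infty$, and in no time otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By \eqref{eq:mean} we have $\Theta<\infty$. Let $z\geq0$, so that $\E_x\e^{-z\tau}\geq\rho\e^{-\theta z}$ for all $x$. If $\ell=\infty$, then $\varphi(x,z)\to1$ as $x\to\sup J$, and Lemma \ref{lem:facts} (c) gives $P(z)\leq\rho^{-1}\e^{\theta z}$.

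If $\ell<\infty$, there is by continuity a point $x$ at which the two expectations in Lemma \ref{lem:facts} (c) coincide. Both are then at least $\rho\e^{-\theta z}/2$. Multiplying them and using Lemma \ref{lem:facts} (b), we obtain
\[
\frac{\rho^2\e^{-2\theta z}}4\leq\frac{\psi(x,z)\varphi(x,z)}{\ell P(z)^2}\leq\frac{x(1-x/\ell)}{\ell P(z)}\leq\frac1{4P(z)} .
\]
Thus $P(z)\leq\rho^{-2}\e^{2\theta z}$. In both cases Proposition \ref{prop:control} applies.

(b) For $y_0=1$, formula \eqref{eq:solution} gives $0\geq\PP_x(\tau>T)-C\,\PP_x(\tau\leq T)$.

(c) If $\Theta<\infty$, then $P$ has exponential type zero, so \eqref{eq:DET} holds for every $\theta>0$ with some $M$. The converse follows from (b) and \eqref{eq:mean}.
\end{proof}

An uncontrolled inaccessible endpoint lying at a finite distance in the natural scale was left out in Section \ref{sec:diffusions}. In that case $\inf_x\PP_x(\tau<\infty)=0$, so neither the assumption of (a) nor null-controllability can hold.

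For $\ell=\infty$, Lemma \ref{lem:facts} (c) shows that the crossing time from $\sup J$ to $0$ has mean $\Theta$ and variance $\sum_n\lambda_n^{-2}$. The assumption of the next result therefore says that this time becomes deterministic.

\begin{proposition}\label{prop:sharp}
Consider a sequence of diffusions with one controlled endpoint such that $\Theta<\infty$ and $\lambda_1\Theta\to\infty$. Then the least cost in time $c\,\Theta$ stays bounded if $c>2$ and tends to infinity if $0<c<2$.
\end{proposition}

\begin{proof}
We normalise $\Theta=1$. Then $P(z)\leq\e^z$ for $z\geq0$, and Proposition \ref{prop:control} settles the case $c>2$.

Let $c=T_1<T_2<2$. Since $\lambda_1\to\infty$, we can choose integers $N_1<N_2$ along the sequence such that $2\sum_{n\leq N_i}\lambda_n^{-1}\to T_i$. Put
\[
B_i(z)\coloneqq\prod_{n\leq N_i}\frac{\lambda_n-z}{\lambda_n+z},\qquad F(z)\coloneqq\frac{B_1(z)-B_2(z)}z .
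\]
The rational function $F$ vanishes at infinity and has at most simple poles, located at the points $-\lambda_n$. It is thus the Laplace transform of $f=\partial_\nu u(\cdot,0)$ for an elementary solution $u$. For $\xi\in\R$,
\[
B_i(\ii\xi)=\exp\Bigl(-2\ii\sum_{n\leq N_i}\arctan\frac\xi{\lambda_n}\Bigr)\to\e^{-\ii T_i\xi},\qquad\abs{F(\ii\xi)}\leq2\wedge\frac2{\abs\xi} .
\]
By Plancherel's theorem, $f\to\1_{(T_1,T_2)}$ in $L_2(0,\infty)$. In particular, $\norm f_{L_1(0,c)}\to0$. On the other hand, Lemma \ref{lem:facts} (d) gives
\[
\norm{u(c)}_{L_1(m)}\geq\norm f_{L_1(T_1,T_2)}\to T_2-T_1 .
\]
So the best constant in \eqref{eq:dual} tends to infinity.
\end{proof}

Such a sequence is given in Subsection \ref{subsec:degenerate}. Since $\PP_x(\tau\leq\theta)\geq1-\Theta/\theta$ for $\theta>\Theta$, the factor $2$ in Theorem \ref{thm:hitting} (a) cannot be lowered.

\section{Null-Controllability and Observability on $C_b(\R)$}\label{sec:line}

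Throughout this section $b$ is measurable and locally bounded, and the diffusion generated by $A=\partial_x^2+b\partial_x$ does not explode. Its speed measure and scale function are given by
\[
m'(x)=\exp\int_0^xb(y)\dd y,\qquad s(x)=\int_0^x\frac{\mathrm dy}{m'(y)} .
\]
The semigroup is strong Feller, symmetric with respect to $m$ and contractive on $L_1(m)$. Solutions of $\partial_ty=Ay$ are understood locally in $W_p^{1,2}$ for all $p<\infty$, and we use the standard interior estimates for them \cite{Li}. The functions \eqref{eq:solution} are such solutions. As in Section \ref{sec:boundary}, symmetry and the Hahn--Banach theorem show that \eqref{eq:NC} is equivalent to
\begin{equation}\label{eq:OBS}\tag{OBS}
\norm{S_Tf}_{L_1(m)}\leq C\int_0^T\norm{S_tf}_{L_1(\Omega,m)}\dd t\qquad(f\in L_1(m)).
\end{equation}
It suffices to verify this for $f\in C_c(\R)$. We denote Lebesgue measure by $\abs{\,\cdot\,}$.

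\subsection{From Boundary Controls to Interior Controls.}

We first show that a set of positive measure observes a whole interval, without any boundary conditions. For Dirichlet solutions estimates of this kind are known, cf.\ \cite{ApE}; we need uniform constants.

\begin{lemma}\label{lem:local}
Let $\abs b\leq1$ on $(0,1)$ and let $\omega\subseteq(0,1)$ be a Borel set with $\abs\omega\geq\delta>0$. There is an interval $U\subseteq(\delta/3,1-\delta/3)$ with $\abs U\geq\delta/3$ such that every continuous solution of $\partial_tu=Au$ on $[0,2]\times(0,1)$ satisfies
\[
\norm u_{L_1((1,2)\times U)}\leq C\norm u_{L_1((0,2)\times\omega)},
\]
where $C$ depends only on $\delta$.
\end{lemma}

\begin{proof}
All constants in this proof depend only on $\delta$. Let $H\coloneqq\norm u_{L_1((0,2)\times\omega)}$. Divide $(0,1)$ into three intervals, each carrying a third of the measure of $\omega$. Let $U$ be the middle one and $\omega'\coloneqq\omega\cap U$. In the outer two intervals there are points $x_1<x_2$ with $\int_0^2\abs{u(t,x_i)}\dd t\leq3H/\delta$.

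On $(x_1,x_2)$ we write $u=u_1+u_2$ according to \eqref{eq:solution}, where $u_1$ has zero boundary values and $u_2$ has zero initial value. That formula gives $\int_0^2\abs{u_2(t,x)}\dd t\leq6H/\delta$ for all $x$. It therefore remains to show that
\begin{equation}\label{eq:dirichlet}
\sup_{t\geq1}\norm{u_1(t)}_{L_1(x_1,x_2)}\leq C\norm{u_1}_{L_1((0,1/2)\times\omega')} .
\end{equation}
By approximation in $L_2$ we may assume that $u_1=\sum_nc_n\psi_n\e^{-\lambda_nt}$ is an elementary solution on $(x_1,x_2)$. Here we normalise the scale so that its derivative at $x_1$ is $1$.

We introduce Pr\"ufer variables by $\sqrt{\lambda_n}\psi_n=R\sin\vartheta$ and $\psi_n'=R\cos\vartheta$. Then
\[
R'=-bR\cos^2\vartheta,\qquad\vartheta'=\sqrt{\lambda_n}+b\sin\vartheta\cos\vartheta,
\]
with $R(x_1)=1$, $\vartheta(x_1)=0$ and $\vartheta(x_2)=n\pi$. Hence $\e^{-1}\leq R\leq\e$, $\sqrt{\lambda_n}\geq n\pi-1/2\geq2n$ and $\vartheta'\geq n$. For $\alpha\in(0,1)$ the set $\{\abs{\sin\vartheta}\leq\alpha\}$ thus has measure at most $\pi\alpha$. Consequently,
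\begin{equation}\label{eq:eigen}
\norm{\psi_n}_\infty\leq\e,\qquad\int_{\omega'}\abs{\psi_n}\dd x\geq C^{-1}\lambda_n^{-1/2} .
\end{equation}

Since $\lambda_n\geq4n^2$, condition \eqref{eq:DET} holds with $\theta=1/8$ and an absolute constant $M$. Apply Theorem \ref{thm:core} with $T=1/2$ to an arbitrary finite sum $\sum_kd_k\psi_k\e^{-\lambda_kt}$. By orthogonality and \eqref{eq:eigen} we obtain
\[
\abs{d_n}\leq C\lambda_n^{1/2}\e^{\lambda_n/2}\int_0^{1/2}\Bigl\lvert\sum_kd_k\e^{-\lambda_kt}\Bigr\rvert\dd t .
\]
Choosing $d_k=c_k\psi_k(x)$, integrating over $x\in\omega'$ and using \eqref{eq:eigen} again, we get
\[
\abs{c_n}\leq C\lambda_n\e^{\lambda_n/2}\norm{u_1}_{L_1((0,1/2)\times\omega')} .
\]
Multiplication by $\e^{-\lambda_n}$ and summation over $n$ yield \eqref{eq:dirichlet}.
\end{proof}

Next we join boundary-controlled solutions by cut-off functions, a standard device (see e.g.\ \cite[Theorem 2.2]{ABGT}). To keep the controls bounded, each cut-off has to be spread over many small intervals.

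Fix a Borel set $\Omega$ and $\delta,\eta>0$. We call a non-empty bounded open interval $Q$ \emph{admissible} if
\[
\abs Q\esssup_Q\abs b\leq1,\qquad\abs Q^2\leq\eta,\qquad\abs{\Omega\cap Q}\geq\delta\abs Q .
\]
A \emph{chain} is a sequence $(\calQ_k)$, indexed by a non-empty interval of integers, of finite families of disjoint admissible intervals such that $\calQ_k$ lies to the left of $\calQ_{k+1}$ and
\begin{equation}\label{eq:chain}
\inf_k\sum_{Q\in\calQ_k}\abs Q^2>0 .
\end{equation}
Its \emph{links} are the smallest open intervals $J_k$ containing all members of $\calQ_k$ and $\calQ_{k+1}$. If there is a last index $k$, we add the half-line $J_k$ starting at the left end of $\calQ_k$. If there is a first index $k$, we add the half-line $J_{k-1}$ ending at the right end of $\calQ_k$.

\begin{lemma}\label{lem:glue}
Suppose that all links of a chain are null-controllable from their finite endpoints in time $T_1$ with a common cost. Then $(S_t)_{t\geq0}$ is null-controllable from $\Omega$ in time $T_1+2\eta$.
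\end{lemma}

\begin{proof}
Parabolic rescaling of an admissible interval $Q$ to $(0,1)$ puts us in the situation of Lemma \ref{lem:local}. Let $U_Q\subseteq Q$ be the resulting interval, and let $U$ be the union of all $U_Q$ occurring in the chain.

For each $k$ choose a smooth non-decreasing function $\zeta_k$ rising from $0$ to $1$, whose derivative is supported in the intervals $U_Q$, $Q\in\calQ_k$, and whose increment over $U_Q$ is proportional to $\abs Q^2$. By \eqref{eq:chain} and $\abs{U_Q}\geq\delta\abs Q/3$ we can arrange that
\[
\abs{\zeta_k'}\leq C\abs Q,\qquad\abs{\zeta_k''}\leq C\qquad\text{on }Q,
\]
with $C$ independent of $k$ and $Q$. In particular, the functions $A\zeta_k$ are uniformly bounded.

Let $y_0\in C_b(\R)$ with $\norm{y_0}_\infty\leq1$. By assumption there are uniformly bounded solutions $y^k$ on $J_k$ with $y^k(0)=y_0$ and $y^k(T_1)=0$. The convex hull of $\calQ_k$ is $J_{k-1}\cap J_k$. On this interval we define
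\[
w_k\coloneqq y^k-y^{k-1},\qquad y\coloneqq y^{k-1}+\zeta_kw_k .
\]
On the remaining part of $J_k$ we put $y\coloneqq y^k$. By \eqref{eq:chain} the hulls form a locally finite family. Hence $y$ is bounded and continuous on $[0,T_1]\times\R$, with $y(0)=y_0$, $y(T_1)=0$ and
\[
\partial_ty-Ay=h\coloneqq-\sum_k\bigl(w_kA\zeta_k+2\zeta_k'\partial_xw_k\bigr).
\]
As $w_k(0)=0$, the extension of $w_k$ by zero to negative times is a solution. The interior gradient estimate at scale $\abs Q$ gives $\abs{\partial_xw_k}\leq C/\abs Q$ on $[0,T_1]\times U_Q$. Thus $h$ is bounded independently of $y_0$ and vanishes outside $U$. By It\^o's formula for $W_p^{1,2}$-functions and non-explosion, $y$ is given by Duhamel's formula. So \eqref{eq:NC}, and hence \eqref{eq:OBS}, holds for $U$ in time $T_1$.

Now let $f\in C_c(\R)$ and $T\coloneqq T_1+2\eta$. Applying this estimate to $S_\eta f$ gives
\[
\norm{S_Tf}_{L_1(m)}\leq C\sum_Q\int_\eta^{T_1+\eta}\norm{S_tf}_{L_1(U_Q,m)}\dd t .
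\]
For each $Q$ we cover $(\eta,T_1+\eta)$ by consecutive intervals of length $\abs Q^2\leq\eta$ and apply Lemma \ref{lem:local} to each of them. The time intervals on which we observe lie in $[0,T]$ and overlap at most twice. Since $m'$ varies on $Q$ by a factor of at most $\e$, the $Q$-th term is at most $C\int_0^T\norm{S_tf}_{L_1(\Omega\cap Q,m)}\dd t$. Summation over $Q$ proves \eqref{eq:OBS} for $\Omega$.
\end{proof}

\subsection{The Characterisation of Control Sets.}

Let $\varphi_+$ and $\varphi_-$ be the positive increasing and decreasing solutions of $A\varphi=\varphi$, normalised by $m'(\varphi_+'\varphi_--\varphi_+\varphi_-')=1$. The resolvent $\int_0^\infty\e^{-t}S_t\dd t$ has the kernel
\[
R(x,y)=\varphi_+(x\wedge y)\varphi_-(x\vee y)m'(y)
\]
with respect to Lebesgue measure, and $\int_\R R(x,y)\dd y=1$. For $g(y)\coloneqq R(y,y)$ we have
\begin{equation}\label{eq:g}
R(x,y)\leq g(y),\qquad\frac1g=\Bigl\lvert\frac{\varphi_+'}{\varphi_+}\Bigr\rvert+\Bigl\lvert\frac{\varphi_-'}{\varphi_-}\Bigr\rvert .
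\end{equation}
Our regularity condition reads
\begin{equation}\label{eq:REG}\tag{REG}
K\coloneqq\esssup_{x\in\R}\,(1+\abs{b(x)})\,g(x)<\infty .
\end{equation}

\begin{lemma}\label{lem:reg}
Condition \eqref{eq:REG} holds if there is $L>0$ such that
\[
\abs{b(y)-b(x)}\leq L+\tfrac12\abs{b(x)}\qquad(\abs{x-y}\leq1/L).
\]
In particular, it holds if $b$ is bounded, uniformly continuous, or locally Lipschitz with $\abs{b'}\leq C(1+\abs b)$. The last case includes all polynomials.
\end{lemma}

\begin{proof}
Fix $x$. By reflection we may assume $b(x)\leq0$. On $[x-1/L,x]$ we have $b\leq-\beta$, where $\beta\coloneqq\abs{b(x)}/2-L\geq-L$. There the positive function $w\coloneqq\varphi_+/\varphi_+'\geq g$ satisfies
\[
w'=1+bw-w^2\leq1-\beta w-w^2 .
\]
From $w'\leq1+Lw-w^2$ we obtain $w\leq C_L$ on $[x-1/(2L),x]$, whatever the value of $w$ at $x-1/L$. If $\beta\geq1$, then $w'\leq1-\beta w$ gives in addition $w(x)\leq1/\beta+C_L\e^{-\beta/(2L)}$. Together these bounds imply \eqref{eq:REG}. The first two special cases are clear, and the third follows from Gronwall's inequality.
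\end{proof}

\begin{theorem}\label{thm:main}
Let $b$ be locally bounded and non-explosive, and let \eqref{eq:REG} hold. Then every Borel set $\Omega\subseteq\R$ satisfies
\[
\Tocc(\Omega)\leq\Tctrl(\Omega)\leq4\,\Tocc(\Omega).
\]
In particular, $(S_t)_{t\geq0}$ is null-controllable from $\Omega$ in some time (in every time) if and only if \eqref{eq:OCC} holds for some $\theta>0$ (for every $\theta>0$).
\end{theorem}

\begin{proof}
For $y_0=1$, \eqref{eq:NC} gives $1\leq C\int_0^TS_t\1_\Omega\dd t$, which proves the first inequality. For the second one, suppose that the infimum in \eqref{eq:OCC} equals $\rho>0$, and let $T>4\theta$. Write $T=T_1+2\eta$ with $T_1>4\theta$ and $\eta>0$, and put $\delta\coloneqq\rho\e^{-\theta}/12$. We construct a chain to which Lemma \ref{lem:glue} applies.

\emph{Step 1: Cells.} Choose $\varepsilon>0$ so small that
\[
2(K+1)\varepsilon\leq1,\qquad\varepsilon^2K^2\leq\eta,\qquad\varepsilon K^2\leq\delta .
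\]
Since $g$ is continuous and $0<g\leq K$, we can divide $\R$, up to a discrete set, into open intervals $Q$ with $\int_Q1/g=\varepsilon$. We call them cells. By \eqref{eq:g} and \eqref{eq:REG}, the logarithmic derivatives of $g$ and of $R(x,\cdot)$ are bounded in modulus by $(K+1)/g$. Hence these functions vary by a factor of at most $2$ on each cell. Moreover, $\varepsilon\inf_Qg\leq\abs Q\leq\varepsilon\sup_Qg$. It follows that
\begin{equation}\label{eq:cells}
\abs Q\esssup_Q\abs b\leq1,\qquad\abs Q^2\leq\eta,\qquad\int_Qg\leq\delta\wedge\frac{2\abs Q^2}\varepsilon .
\end{equation}
Thus a cell is admissible if and only if $\abs{\Omega\cap Q}\geq\delta\abs Q$. Let $\Omega'$ be the union of the admissible cells. On every other cell we have $\int_{\Omega\cap Q}R(x,\cdot)\leq2\delta\int_QR(x,\cdot)$. Summing over these cells, and using \eqref{eq:g} for the second estimate, we obtain
\begin{equation}\label{eq:occupation}
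\E_x\int_0^\theta\1_{\Omega\setminus\Omega'}(X_t)\dd t\leq2\e^\theta\delta,\qquad\E_x\int_0^\theta\1_E(X_t)\dd t\leq\e^\theta\int_Eg
\end{equation}
for all $x\in\R$ and all Borel sets $E$.

\emph{Step 2: The chain.} Give each admissible cell the weight $\int_Qg\leq\delta$. Starting from an endpoint of some cell, we go to the right and to the left and collect consecutive admissible cells into finite families $\calQ_k$ of total weight in $[\delta,2\delta]$. In either direction this continues forever or leaves a remainder of total weight less than $\delta$.

At least one family is formed. Indeed, otherwise $\int_{\Omega'}g<2\delta$, and \eqref{eq:occupation} would give $\rho\leq4\e^\theta\delta=\rho/3$. By \eqref{eq:cells} we have $\sum_{Q\in\calQ_k}\abs Q^2\geq\varepsilon\delta/2$, so $(\calQ_k)$ is a chain.

\emph{Step 3: The links.} Each link $J$, bounded or not, satisfies $\int_{\Omega'\cap J}g\leq4\delta$. Let $\tau$ be its exit time. For $x\in J$, \eqref{eq:occupation} yields
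\[
\rho\leq\E_x\int_0^\theta\1_\Omega(X_t)\dd t\leq2\e^\theta\delta+4\e^\theta\delta+\theta\,\PP_x(\tau\leq\theta),
\]
and hence $\PP_x(\tau\leq\theta)\geq\rho/(2\theta)$. If $J$ is a half-line, this forces $s$ to be unbounded on $J$. In the natural scale every link is therefore of one of the two types in Section \ref{sec:diffusions}. By Theorem \ref{thm:hitting} (a) all links are null-controllable in time $T_1$ with a common cost, and Lemma \ref{lem:glue} completes the proof.
\end{proof}

\begin{remark}
Theorem \ref{thm:main} also applies to the continuous controls of \cite[Section 5]{KS}. Assume \eqref{eq:REG}, and let the control operator be multiplication by $\beta\in C_b(\R)$, $\beta\geq0$. Cost-uniform approximate null-controllability in time $T$ for the compact-open topology implies $\inf_x\int_0^TS_t\beta(x)\dd t>0$, again by taking $y_0=1$.

Conversely, it holds for all $T>4\theta$ if $\inf_x\int_0^\theta S_t\beta(x)\dd t>0$. Indeed, $\Omega=\{\beta>\varepsilon\}$ then satisfies \eqref{eq:OCC} for small $\varepsilon$, and we may mollify the bounded control $\1_\Omega h/\beta$. The resulting final states tend to $0$ pointwise by dominated convergence, and locally uniformly by interior regularity.
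\end{remark}

\subsection{Bounded Sets.}

Condition \eqref{eq:REG} is not assumed in this subsection. Let $\tau_{x_0}$ denote the hitting time of $x_0\in\R$. If $\inf_{x>x_0}\PP_x(\tau_{x_0}<\infty)>0$, then $s(\infty)=\infty$. Hence \eqref{eq:mean} gives, for all $x_0\in\R$ and $T>0$,
\begin{equation}\label{eq:entrance}
\inf_{x>x_0}\PP_x(\tau_{x_0}\leq T)>0\quad\Longrightarrow\quad\int_0^\infty s\dd m<\infty,
\end{equation}
and similarly at $-\infty$.

\begin{theorem}\label{thm:bounded}
Let $b$ be locally bounded and non-explosive, and let $\Omega\subseteq\R$ be a bounded Borel set with $\abs\Omega>0$. The following assertions are equivalent:
\begin{enumerate}
\item $(S_t)_{t\geq0}$ is null-controllable from $\Omega$ in some time.
\item $(S_t)_{t\geq0}$ is null-controllable from $\Omega$ in every time.
\item $\int_\R\abs s\dd m<\infty$, i.e.\ $\pm\infty$ are entrance boundaries.
\end{enumerate}
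\end{theorem}

\begin{proof}
If (a) holds, then so does \eqref{eq:OCC} for some $\theta$. Applying \eqref{eq:entrance} with $x_0=\sup\Omega$, and its counterpart with $x_0=\inf\Omega$, we get (c).

Let (c) hold. Then $m$ is finite, so $s(\pm\infty)=\pm\infty$ because $s'm'=1$. By Theorem \ref{thm:hitting} (c), every half-line is null-controllable in every time. Given $\eta>0$, every sufficiently short interval around a density point of $\Omega$ is admissible with $\delta=1/2$. Such an interval forms a chain whose links are two half-lines, so Lemma \ref{lem:glue} gives (b). Clearly (b) implies (a).
\end{proof}

We turn to the estimate studied in \cite[Section 4]{KS}. If $m(\R)<\infty$, let $T_0$ be the infimum of all $t>0$ for which $S_t\colon L_1(m)\to L_\infty(m)$ is bounded. If $m(\R)=\infty$, let $T_0\coloneqq\infty$.

\begin{theorem}\label{thm:sup}
Let $b$ and $\Omega$ be as in Theorem \ref{thm:bounded}, and let $r\in[1,\infty]$. The final state observability estimate
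\[
\norm{S_Tf}_\infty\leq C_{\mathrm{obs}}\Bigl\lVert\,\sup_{x\in\Omega}\abs{S_{(\cdot)}f(x)}\Bigr\rVert_{L_r(0,T)}\qquad(f\in C_b(\R))
\]
holds with some $C_{\mathrm{obs}}\geq0$ if $T>T_0$, and fails if $T<T_0$.
\end{theorem}

\begin{proof}
Let $T_0<t_0<T$. For large $n$ we have
\[
\sup_x\PP_x(\abs{X_{t_0}}>n)\leq C\,m(\R\setminus[-n,n])\leq1/2 .
\]
By \eqref{eq:entrance}, assertion (c) of Theorem \ref{thm:bounded} holds, so \eqref{eq:OBS} is valid in time $T-t_0$. Since $C_b(\R)\subseteq L_1(m)$, we obtain
\[
\norm{S_Tf}_\infty\leq C\norm{S_{T-t_0}f}_{L_1(m)}\leq C'm(\Omega)\int_0^{T-t_0}\sup_\Omega\abs{S_tf}\dd t .
\]
H\"older's inequality gives the estimate for all $r$.

Conversely, let the estimate hold in time $T$. Then it holds with $r=\infty$. Suppose that $\int_0^\infty s\dd m=\infty$, and choose continuous functions $f_n$ with $\1_{[n+1,\infty)}\leq f_n\leq\1_{[n,\infty)}$. By \eqref{eq:entrance} with $x_0=n+1$ we have $\norm{S_Tf_n}_\infty=1$. By non-explosion, however, $S_tf_n\to0$ uniformly on $[0,T]\times\Omega$, a contradiction. The same argument applies at $-\infty$, so $m$ is finite.

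For $\varepsilon>0$, the interior $L_1$-$L_\infty$ estimate and contractivity on $L_1(m)$ give $\sup_{t\geq\varepsilon}\sup_\Omega\abs{S_tf}\leq C_\varepsilon\norm f_{L_1(m)}$. Applying the observability estimate to $S_\varepsilon f$, we see that $S_{T+\varepsilon}$ is bounded from $L_1(m)$ to $L_\infty(m)$. Thus $T_0\leq T$.
\end{proof}

\section{Three Examples}\label{sec:examples}

\subsection{The Ornstein--Uhlenbeck Semigroup.}

Let $b(x)=-x$, so that \eqref{eq:REG} holds. Under $\PP_x$ the variable $X_t/x$ is Gaussian with mean $\e^{-t}$ and variance $(1-\e^{-2t})/x^2$. As $\abs x\to\infty$, the integral of its density over $t\in(0,\theta)$ converges almost everywhere to $y^{-1}\1_{(\e^{-\theta},1)}(y)$. By Scheff\'e's lemma it converges in $L_1$. Hence
\[
\E_x\int_0^\theta\1_\Omega(X_t)\dd t-\int_0^\theta\1_\Omega(\e^{-t}x)\dd t\to0\qquad(\abs x\to\infty).
\]
If $\abs\Omega>0$, the first term is continuous and positive in $x$. Therefore
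\[
\Tocc(\Omega)=\inf\Bigl\{\theta>0\Bigm|\liminf_{\abs x\to\infty}\int_0^\theta\1_\Omega(\e^{-t}x)\dd t>0\Bigr\}.
\]
By Theorem \ref{thm:main}, null-controllability holds in some time exactly if $\Omega$ is thick near $+\infty$ and near $-\infty$ in the variable $\log\abs x$. For instance, $\{\sin\sqrt{\abs x}>0\}$ is not thick but is a control set in every time. For $\{\sin\log\abs x>0\}$ the minimal control time lies in $[\pi,4\pi]$.

\subsection{Degenerate Diffusions.}\label{subsec:degenerate}

Consider $\partial_ty=\partial_x(a\partial_xy)$ on $(0,1)$, where $a>0$ and $1/a$ is locally integrable on $(0,1]$, with no flux at $0$ and a Dirichlet control at $1$. The speed measure is Lebesgue measure and the scale is $\int_x^11/a$, so
\[
\Theta=\int_0^1\frac x{a(x)}\dd x .
\]
By Theorem \ref{thm:hitting} (c), finiteness of this integral is necessary and sufficient for null-controllability in the supremum norm. For $a(x)=x^\alpha$ this is the condition $\alpha<2$ known in $L_2$ \cite{CMV08}.

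For $\alpha<2$ we have $\Theta=1/(2-\alpha)$, and Hardy's inequality gives $\lambda_1\geq1/4$. Thus Proposition \ref{prop:sharp} applies as $\alpha\uparrow2$: the cost in time $c/(2-\alpha)$ stays bounded for $c>2$ and blows up for $c<2$. For the blow-up of the $L_2$-cost at a fixed time see \cite{CMV20}.

\subsection{A Drift with Narrow Wells.}

We show that Theorem \ref{thm:main} is false without \eqref{eq:REG}. Let $\Omega\coloneqq\Z+(-1/4,1/4)$. Put $b\coloneqq0$ outside $\Omega$ and
\[
b(x)\coloneqq-\bigl\lfloor\sqrt{\abs j}\bigr\rfloor\operatorname{sgn}(x-j)\qquad(j\in\Z,\ \abs{x-j}<1/4).
\]
There is no explosion, since the process would have to cross infinitely many drift-free intervals of length $1/2$ in finite time. By comparison, the distance of $X_t$ to $\Z$ is stochastically dominated by the corresponding distance for $b=0$. Hence $\Tocc(\Omega)=0$.

On $I_n\coloneqq(n^2,n^2+2n)$ the drift is $1$-periodic and odd about the integers. Let $\lambda$ be the first Dirichlet eigenvalue of one period between consecutive integers. Then $\lambda\leq4\pi^2$ by domain monotonicity. Extend the positive eigenfunction to $I_n$ by odd reflections and to $\R$ by zero, and call the result $f_n$, normalised in $L_1(m)$.

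On one period, the solution of $Aw=-\1_\Omega$ with zero boundary values satisfies $\abs{w'}\leq\1_\Omega/n$, so $0\leq w\leq1/(4n)$. Green's formula therefore gives $\norm{f_n}_{L_1(\Omega,m)}\leq\lambda/(4n)$. Moreover, the distribution $(m'f_n')'+\lambda m'f_n$ consists of two point masses at the ends of $I_n$, of total variation $\lambda/(2n)$. By Duhamel's formula, $\norm{S_tf_n-\e^{-\lambda t}f_n}_{L_1(m)}\leq1/(2n)$. For every $T>0$ we conclude that
\[
\norm{S_Tf_n}_{L_1(m)}\geq\e^{-4\pi^2T}-\frac1{2n},\qquad\int_0^T\norm{S_tf_n}_{L_1(\Omega,m)}\dd t\leq\frac{(\pi^2+1)T}n .
\]
Thus \eqref{eq:OBS} fails for every $T$, and $\Tctrl(\Omega)=\infty$.

\begin{thebibliography}{99}

\bibitem{AlE} G.~Alessandrini and L.~Escauriaza. Null-controllability of one-dimensional parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, 14:284--293, 2008.

\bibitem{AB} P.~Alphonse and J.~Bernier. Smoothing properties of fractional Ornstein--Uhlenbeck semigroups and null-controllability. \emph{Bull. Sci. Math.}, 165:102914, 2020.

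\bibitem{AM} P.~Alphonse and J.~Martin. Approximate null-controllability with uniform cost for the hypoelliptic Ornstein--Uhlenbeck equations. arXiv:2201.01516.

\bibitem{ABGT} F.~Ammar-Khodja, A.~Benabdallah, M.~Gonz\'alez-Burgos, and L.~de Teresa. Recent results on the controllability of linear coupled parabolic problems: a survey. \emph{Math. Control Relat. Fields}, 1:267--306, 2011.

\bibitem{ApE} J.~Apraiz and L.~Escauriaza. Null-control and measurable sets. \emph{ESAIM Control Optim. Calc. Var.}, 19:239--254, 2013.

\bibitem{BEP} K.~Beauchard, M.~Egidi, and K.~Pravda-Starov. Geometric conditions for the null-controllability of hypoelliptic quadratic parabolic equations with moving control supports. \emph{C. R. Math. Acad. Sci. Paris}, 358:651--700, 2020.

\bibitem{BLR} A.~Benoit, R.~Loyer, and L.~Rosier. Null controllability of strongly degenerate parabolic equations. \emph{ESAIM Control Optim. Calc. Var.}, 29, 2023.

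\bibitem{BGST} C.~Bombach, D.~Gallaun, C.~Seifert, and M.~Tautenhahn. Observability and null-controllability for parabolic equations in $L_p$-spaces. arXiv:2005.14503.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi. \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.

\bibitem{CMV08} P.~Cannarsa, P.~Martinez, and J.~Vancostenoble. Carleman estimates for a class of degenerate parabolic operators. \emph{SIAM J. Control Optim.}, 47:1--19, 2008.

\bibitem{CMV20} P.~Cannarsa, P.~Martinez, and J.~Vancostenoble. The cost of controlling strongly degenerate parabolic equations. arXiv:1801.01380.

\bibitem{CG} J.-M.~Coron and S.~Guerrero. Singular optimal control: a linear 1-D parabolic-hyperbolic example. \emph{Asymptot. Anal.}, 44:237--257, 2005.

\bibitem{EV} M.~Egidi and I.~Veseli\'c. Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost. \emph{Arch. Math.}, 111:85--99, 2018.

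\bibitem{FR} H.~O.~Fattorini and D.~L.~Russell. Exact controllability theorems for linear parabolic equations in one space dimension. \emph{Arch. Rational Mech. Anal.}, 43:272--292, 1971.

\bibitem{IM} K.~It\^o and H.~P.~McKean. \emph{Diffusion Processes and their Sample Paths}. Springer, 1965.

\bibitem{KK} I.~S.~Kac and M.~G.~Krein. On the spectral functions of the string. \emph{Amer. Math. Soc. Transl. (2)}, 103:19--102, 1974.

\bibitem{KL} K.~Koike and V.~Laheurte. Uniform null-controllability times for the Coron--Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355.

\bibitem{KS} K.~Kruse and C.~Seifert. Final state observability estimates and cost-uniform approximate null-controllability for bi-continuous semigroups. arXiv preprint, June 2022.

\bibitem{Ku} F.~K\"uhnemund. A Hille--Yosida theorem for bi-continuous semigroups. \emph{Semigroup Forum}, 67:205--225, 2003.

\bibitem{LL} C.~Laurent and M.~L\'eautaud. On uniform controllability of 1D transport equations in the vanishing viscosity limit. \emph{C. R. Math. Acad. Sci. Paris}, 361:265--312, 2023.

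\bibitem{Li} G.~M.~Lieberman. \emph{Second Order Parabolic Differential Equations}. World Scientific, 1996.

\bibitem{MRR} P.~Martin, L.~Rosier, and P.~Rouchon. Null controllability of one-dimensional parabolic equations by the flatness approach. \emph{SIAM J. Control Optim.}, 54:198--220, 2016.

\bibitem{Sch} L.~Schwartz. \emph{\'Etude des sommes d'exponentielles}. Hermann, 2nd edition, 1959.

\bibitem{WWZZ} G.~Wang, M.~Wang, C.~Zhang, and Y.~Zhang. Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$. \emph{J. Math. Pures Appl.}, 126:144--194, 2019.

\bibitem{WZ} M.~Wang and C.~Zhang. Observability from measurable sets for heat equations with bounded space-time potentials. arXiv:2611.16811.

\end{thebibliography}

\end{document}
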